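# Cubic Width Is the Threshold for the Kernel Regime in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a sufficiently wide ReLU network follows the linear dynamics of its neural tangent kernel (NTK), but it has not been known how the required width $n$ scales with the depth $L$. The standard convergence guarantees ask for $n$ of order $L^{12}$, whereas the fluctuations of the initial kernel are governed by $L/n$. We show that the threshold is $L^3$, up to logarithmic factors. For $N$ separated inputs and He initialization, width $L^3\,\mathrm{poly}(N,\log(n/\varepsilon))$ suffices for plain gradient descent to follow the NTK dynamics and reach error $\varepsilon$, at a linear rate independent of depth. Conversely, when $L^{2+c}\le n=o(L^3)$, the kernel description fails at the first step, even for one training point: the kernel predicts an order-one change in the output, while the actual change tends to zero. The proof conditions on the entire training trajectory. Its main ingredient is an energy inequality that controls, over all layers at once, the correlations created by using each weight matrix in both the forward and backward passes.

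## 1 Introduction

The NTK gives one of the few complete accounts of why gradient descent can train a deep nonlinear network [7, 11]. When the width is large, the parameter gradients barely move, and the training residual obeys a linear recursion. To apply this account to deep networks, one needs to know how large the width must be relative to the depth.

Two lines of work give very different answers. Convergence proofs for fully connected ReLU networks require width $\widetilde\Omega(L^{12})$ [1, 21]. At initialization, however, the fluctuations of the kernel are controlled by $L/n$ [9], and for deep linear networks a width linear in $L$ suffices throughout training [8]. This leaves the following question:

> *How fast must the width grow with the depth for gradient descent on a ReLU network to follow its tangent kernel?*

The answer lies between the two exponents. A gradient step that changes the output by order one perturbs each layer by about $1/(L\sqrt n)$. These perturbations are correlated with the later weights, because backpropagation computed them from those weights. They therefore accumulate to a feature displacement of order $\sqrt{L/n}$. A comparable fraction of the ReLU units in each layer switches state, and summing this fraction over the layers gives $L^{3/2}/\sqrt n$. We prove that this quantity decides whether the kernel description is valid. Our contributions are as follows.

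- **An energy inequality for reused weights.** We bound the propagation of perturbations that depend on earlier forward and backward passes. The bound requires no lower bound on the Gram matrices of those passes.
- **Convergence at cubic width.** At width $\widetilde O(L^3)$, unmodified gradient descent follows the NTK dynamics and converges linearly. This lowers the exponent of $L$ from 12 to 3 and removes the factor $L^2$ from the iteration counts in [1, 21].
- **A matching lower bound.** For $L^{2+c}\le n=o(L^3)$, the same gradient step leaves the output asymptotically unchanged, although the initial kernel still converges to its infinite-width value.

## 2 Related Work

**Overparameterization and depth.** Allen-Zhu, Li and Song [1] proved convergence for deep ReLU networks at polynomial width. For $\nu$-separated inputs, Zou and Gu [21] obtained width $\widetilde\Omega(N^8L^{12}/\nu^4)$ and $O(N^2L^2\nu^{-1}\log(1/\varepsilon))$ iterations. To our knowledge, this is the best previous dependence on depth in our setting. Later work improved the dependence on the sample size or established generalization rates [5, 14, 20]. Milder depth requirements are known for other models, including linear networks [8], residual networks [19], and surrogate networks with fixed activation patterns [15].

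**Propagation through many layers.** Angles between ReLU features decay like $1/\ell$ [4, 10]. Jelassi et al. [12] identified the $\ell^{3/2}$ growth of the linear response to a gradient step, and Chizat and Netrapalli [6] related it to the alignment of features with backward vectors. We need both effects at finite width and prove the versions used here.

**Relation to prior work.** Gaussian conditioning goes back to [2, 3] and underlies Tensor Programs [17]. Li and Wei [13] combine a finite-sample Gaussian decomposition with concentration that is uniform over its coefficients, as we do. Yao, Wu and Gao [18, Propositions 4.1 and 5.1] separate the weight-reuse term from the fresh Gaussian term at finite width for the first three passes through a residual network. Proposition 4.1 is a many-pass form of these representations. The new steps are the energy inequality and the control of ReLU switches along the trajectory.

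## 3 Preliminaries

**Model and Training Setup.** Let $L\ge2$ and $\phi(s)=\max(s,0)$. For an input $x_0\in\mathbb R^d$, define
$$h_\ell=W_\ell x_{\ell-1},\qquad x_\ell=\phi(h_\ell)\in\mathbb R^n,\qquad f=\sqrt n\,v^\top x_L.$$
All entries of $W_1,\dots,W_L$ and $v$ are initialized independently from $\mathcal N(0,2/n)$. As in [1, 21], the readout is fixed. Backpropagation computes
$$b_L=v,\qquad g_\ell=\mathbf 1[h_\ell>0]\odot b_\ell,\qquad b_{\ell-1}=W_\ell^\top g_\ell,$$
and $\nabla_{W_\ell}f=\sqrt n\,g_\ell x_{\ell-1}^\top$.

The $N$ training inputs are unit vectors at mutual distance at least $\nu\in(0,1]$, with labels in $[-1,1]$. Superscripts $t,i$ indicate the iteration and the input, and $W_\ell$ without a superscript is the initial matrix. Let $r^t\in\mathbb R^N$ be the vector of outputs minus labels. Gradient descent on $\frac12\|r\|^2$ with step size $\eta/(nL)$ reads
$$W^{t+1}_\ell=W^t_\ell-\eta\delta\sum_i r_i^t\,g_\ell^{t,i}(x_{\ell-1}^{t,i})^\top,\qquad \eta=\frac1{4N},\quad \delta=\frac1{L\sqrt n}.\tag{1}$$
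The kernel prediction is $r^{t+1}=(I-\eta\Theta)r^t$, where
$$\Theta_{ij}=\frac1L\sum_{\ell=1}^L\langle g_\ell^{0,i},g_\ell^{0,j}\rangle\langle x_{\ell-1}^{0,i},x_{\ell-1}^{0,j}\rangle .$$

**Scales and Conventions.** Fix $\varepsilon\in(0,1/2]$. Constants $c,C>0$ are absolute unless stated otherwise. Put
$$P=\frac{2N}{\nu}\log\frac{2n}\varepsilon,\qquad \omega=\frac{L^{3/2}}{\sqrt n},\qquad \theta_\ell=\ell^{3/2}\delta,\qquad \lambda=\frac{c\nu}{\sqrt{\log 2N}},$$
and let $T=\lceil CN\lambda^{-1}\log(P/\varepsilon)\rceil$. Note that $\theta_\ell\le\omega/\ell$. Except in the lower bound, we assume
$$n\ge P^{C_*}L^3\tag{2}$$
for a sufficiently large absolute constant $C_*$.

We write $A\lesssim B$, or $A=\widetilde O(B)$, if $A\le P^CB$ with $C$ independent of $C_*$. Thus any fixed positive power of $\omega$ dominates the hidden factors. We write $P_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$.

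## 4 Weight Reuse and Propagation at Initialization

We first describe how the initial matrices act on all vectors that occur during training. We then compute the initial kernel and the linear response to an update. Proofs are in Appendix B.

**Gaussian Representation.** For an input $i$ and a vector $\xi\in\mathbb R^N$, define the *linear response* by $q_0=0$ and
$$p_\ell=W_\ell q_{\ell-1}+\delta\sum_j\xi_j\langle x^{0,j}_{\ell-1},x^{0,i}_{\ell-1}\rangle g_\ell^{0,j},\qquad q_\ell=\mathbf 1[h_\ell^{0,i}>0]\odot p_\ell.\tag{3}$$
Order the passes through the network as follows:

1. the $N$ initial forward passes;
2. the $N$ initial backward passes;
3. the $N^2$ linear responses in which $\xi$ is a coordinate vector;
4. for $t=1,\dots,T$, the $N$ forward passes and then the $N$ backward passes at time $t$.

There are at most $K=N(T+1)+N^2\lesssim1$ passes in each direction. Let $X_\ell$ be obtained by Gram–Schmidt from the forward vectors $x_\ell,q_\ell$ in this order, and $G_\ell$ from the vectors $g_\ell$. A linearly dependent vector contributes a zero column, and we pad to $K$ columns. Since $W_1^\top$ is never used, set $G_1=0$.

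**Proposition 4.1 (Gaussian representation).** *On an enlarged probability space, there are $n\times K$ matrices $Z_\ell,V_\ell$ with jointly independent $\mathcal N(0,2/n)$ entries, and $K\times K$ matrices $E_\ell$, such that*
$$\begin{aligned}W_\ell x&=Z_\ell X_{\ell-1}^\top x+G_\ell(V_{\ell-1}^\top+E_\ell X_{\ell-1}^\top)x,\\ W_\ell^\top g&=V_{\ell-1}G_\ell^\top g+X_{\ell-1}(Z_\ell^\top+E_\ell^\top G_\ell^\top)g\end{aligned}\tag{4}$$
*for $x\in\operatorname{range}X_{\ell-1}$ and $g\in\operatorname{range}G_\ell$. Moreover:*

- *The first column of $V_L$ is $v$, and the Gaussian columns of each pass are independent of earlier passes.*
- *Each entry of $E_\ell$ is conditionally a centered Gaussian of variance at most $2/n$.*
- *If $x$ is spanned by the forward vectors up to some pass, the second term of $W_\ell x$ is spanned by the backward vectors preceding that pass.*

For $u\ne0$, write $D_\ell(u)=\operatorname{diag}\mathbf 1[Z_\ell u>0]$. Lemma A.2 provides an event of probability at least $1-1/n$ on which the relevant empirical averages are accurate to a level $\kappa$, where $n^{-1/2}\le\kappa\lesssim n^{-1/2}$. The rest of this section holds deterministically on that event.

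**The Energy Inequality.** Consider a recursion on $m\le L$ layers,
$$p_1=Z_1a_1+d_1,\qquad q_\ell=D_\ell p_\ell+\rho_\ell\in\operatorname{range}X_\ell,\qquad p_{\ell+1}=W_{\ell+1}q_\ell+d_{\ell+1},\tag{5}$$
where each $D_\ell$ has the form $D_\ell(u)$. Define
$$a_{\ell+1}=X_\ell^\top q_\ell,\qquad \beta_\ell=p_\ell-Z_\ell a_\ell,\qquad \gamma_\ell=\operatorname{dist}(\beta_\ell,\operatorname{range}D_\ell V_\ell).$$
Thus $Z_\ell a_\ell$ is the Gaussian part of $p_\ell$, and $\beta_\ell$ collects the forcing and the effect of weight reuse.

**Proposition 4.2 (Energy inequality).** *Let*
$$\mathsf I=\sum_{\ell\le m}\|d_\ell\|+\sum_{\ell<m}\|V_\ell^\top\rho_\ell\|,\qquad \mathsf J=\|a_1\|+\sum_{\ell<m}\|Z_\ell^\top D_\ell\rho_\ell\|+\Big(\sum_{\ell<m}\|\rho_\ell\|^2\Big)^{1/2}.$$
*Then*
$$\max_{\ell\le m}\|a_\ell\|\le C(\sqrt m\,\mathsf I+\mathsf J),\qquad \max_{\ell\le m}\|\beta_\ell\|+\Big(\sum_{\ell\le m}\gamma_\ell^2\Big)^{1/2}\le C(\mathsf I+m\kappa\mathsf J).$$
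*The same holds for backward recursions, with $W,Z,V,X$ replaced by $W^\top,V,Z,G$.*

Only the component of $\beta_\ell$ in the range of $D_\ell V_\ell$ is passed on to $\beta_{\ell+1}$, and that component is almost orthogonal to the Gaussian part. The remaining component may align with the Gaussian part, but it is lost from $\beta$ after one layer. Its squared norms are therefore summable.

**Backward Overlaps and the Kernel.** For a training pass $j=(t,i)$, put $u^j_\ell=X_{\ell-1}^\top x^j_{\ell-1}$. These vectors have the same norms and angles as the features. Let $\chi^j_\ell$ be the fraction of coordinates at which $\mathbf 1[h_\ell^j>0]$ differs from $D_\ell(u_\ell^j)$. Call the pass *regular* if all $u_\ell^j$ are nonzero and
$$\sum_\ell\chi_\ell^j\le\omega^{2/5}L^{-1/2}.$$
The initial passes are regular, since for them $h_\ell=Z_\ell u_\ell$.

**Proposition 4.3 (Backward overlaps).** *Suppose a pass at time $t$ is regular and $\max_\ell\|W_\ell^t-W_\ell\|\le\omega^{1/2}L^{-5/2}$. Then*
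$$b_\ell=V_\ell\tilde a_\ell+D_\ell(u_\ell)Z_\ell\tilde w_\ell+\zeta_\ell,\tag{6}$$
*where $\tilde a_L$ is the first coordinate vector, $\tilde a_\ell=G_{\ell+1}^\top g_{\ell+1}$ for $\ell<L$, and*
$$\|\tilde a_\ell\|\le C,\qquad \|\tilde w_\ell\|\le2\omega^{1/3}L^{-1/2},\qquad \sum_\ell\|\zeta_\ell\|^2\le\omega^{2/3}/L.$$
*Any two such passes $j,k$, possibly equal, satisfy*
$$\langle g_\ell^j,g_\ell^k\rangle=\prod_{m=\ell}^L\Big(1-\frac{\angle(u_m^j,u_m^k)}\pi\Big)+\widetilde O(\omega^{1/3}).\tag{7}$$

**Corollary 4.4.** *For $\ell\le L/2$, the Gram matrix of $(g_\ell^{0,i})_i$ is at least $\lambda I$. Moreover, $\lambda I\preceq\Theta\preceq2NI$.*

**Size of the Linear Response.** Write $a_\ell^{\rm lin}(\xi)$ for the coordinates $a_\ell$ of (3). Let $\Pi$ set the first $N$ coordinates to zero, so that it removes the span of the initial features.

**Proposition 4.5.** *There is $\ell_0\lesssim1$ such that $\|\Pi a_\ell^{\rm lin}(\xi)\|\gtrsim\|\xi\|\theta_\ell$ for every input, every $\xi$, and $\ell_0\le\ell\le L$.*

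## 5 Training Dynamics and the Cubic Threshold

**Control of ReLU Switches.** To apply Proposition 4.3 during training, we must show that every pass is regular. A Euclidean bound on $\beta_\ell$ does not suffice at cubic width, because a small vector concentrated on nearly inactive units can switch too many of them.

Proposition 4.5 rules this out. It implies that different iterates have separated features, so their activation patterns are quantitatively linearly independent. Consequently, $\beta_\ell$ is a combination of earlier backward vectors with small coefficients, and it cannot concentrate in this way. Appendix C carries out this argument and proves the following theorem.

**Theorem 5.1 (Convergence at cubic width).** *Assume (2). With probability at least $1-1/n$, we have $\lambda I\preceq\Theta\preceq2NI$, and for all $t<T$,*
$$\|r^{t+1}-(I-\eta\Theta)r^t\|\le(L^3/n)^{1/16}\|r^t\|.\tag{8}$$
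*For all $t\le T$, every training input and every layer,*
$$\|\nabla_{W_\ell}f^{t,i}-\nabla_{W_\ell}f^{0,i}\|_F\le(L^3/n)^{1/16}\|\nabla_{W_\ell}f^{0,i}\|_F.$$
*In particular, $\|r^t\|\le(1-\eta\lambda/2)^t\|r^0\|$ for $t\le T$, and $\|r^T\|\le\varepsilon$.*

**Failure Below Cubic Width.** In a narrower network, the switched units erase the alignment between the update and the backward vector before that alignment reaches the output. The proof is in Appendix D.

**Theorem 5.2 (Failure of the kernel prediction).** *Let $N=1$ and fix $c>0$. Suppose $L\to\infty$ with $L^{2+c}\le n=o(L^3)$. For the update (1) with any fixed $\eta>0$,*
$$\Theta\to1\qquad\text{and}\qquad r^1-r^0\to0$$
*in probability.*

The initial output converges in law to $\mathcal N(0,2)$, so the predicted change $-\eta\Theta r^0$ is of order one. Thus the exponent 3 cannot be reduced in Theorem 5.1, even if the relative error in (8) is only required to tend to zero.

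## 6 Conclusions

Up to logarithmic factors, gradient descent on a deep ReLU network enters the kernel regime at width $L^3$. Concentration of the initial kernel does not determine this threshold. It is determined by the total fraction of units switched by the correlated perturbations that backpropagation produces.

**Limitations.** We have not optimized the polynomial in $N$ and $1/\nu$. Our width also depends polylogarithmically on the target accuracy, unlike the width in [21]. The lower bound concerns the kernel description at its natural step size $\Theta(1/(nL))$. It does not exclude convergence of narrower networks with smaller steps or by another mechanism.

**Future Directions.** It would be useful to describe training when $n/L^3$ tends to a positive constant, and to determine whether smaller steps allow convergence at nearly linear width.

## Appendix A. Useful Estimates

The first lemma uses the familiar Hadamard-power expansion of ReLU kernels; compare [16].

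**Lemma A.1.** *If $m$ nonzero vectors have pairwise angles in $[\psi,\pi/2]$, then the matrix $(1-\angle(u_j,u_k)/\pi)_{jk}$ is at least $c\psi(\log 2m)^{-1/2}I$.*

*Proof.* Let $H$ be the matrix of cosines. The matrix in question is $\frac12\mathbf 1\mathbf 1^\top+\frac1\pi\arcsin H$, evaluated entrywise. For odd $k$, the coefficient of the positive semidefinite Hadamard power $H^{\odot k}$ is at least $ck^{-3/2}$. If $k\ge2\psi^{-2}\log 2m$, its off-diagonal entries are at most $1/(2m)$, so $H^{\odot k}\succeq I/2$. Sum over these $k$. ∎

Let $\mathcal X_\ell^0$ and $\mathcal G_\ell^0$ be the spans of the initial forward and backward vectors. For an input $i$, with $D=D_\ell(u_\ell^{0,i})$, put
$$\mathcal U_\ell=\mathcal X_\ell^0+D\,\mathcal G_\ell^0+\operatorname{range}\big(DZ_\ell(I-\Pi)\big).$$

**Lemma A.2.** *There is $\kappa$ with $n^{-1/2}\le\kappa\lesssim n^{-1/2}$ such that, with probability at least $1-1/n$, the following hold at every layer.*

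**(G1)** *All entries of $Z,V$ are $\widetilde O(n^{-1/2})$, and $\|E\|\le\kappa$.*

**(G2)** *For all nonzero $u,u'$, each of the matrices*
$$V^\top D(u)D(u')Z,\qquad V^\top D(u)D(u')V-\Big(1-\frac{\angle(u,u')}\pi\Big)I,\qquad Z^\top D(u)Z-I$$
*has norm at most $\kappa$.*

**(G3)** *The fraction of rows of $Z$ in any intersection of two affine half-spaces is within $\kappa$ of its expectation.*

**(G4)** *$\|V^\top P_{\mathcal X^0}\|\le\kappa$, and $\|P_{\mathcal U}DZ\Pi\|\le\kappa$ for every input.*

**(G5)** *$\|r^0\|\lesssim1$, $\|x_\ell^{0,i}\|=1+O(L\kappa)$, and for $i\ne j$,*
$$\frac{c\nu}{\ell+1}\le\angle(x_\ell^{0,i},x_\ell^{0,j})\le\frac C{\ell+1}.$$

*Proof.* Gaussian tails give (G1). They also give (G4), since the subspaces have dimension at most $3N$ and, together with $D$, are independent of the Gaussian columns in question.

Each scalar in (G2) and (G3) is an average of independent terms, namely an indicator of two half-spaces times at most two Gaussian coordinates. Truncate the Gaussian products at $C\log n$. The indicators realize at most $(2n)^{CK}$ patterns on $2n$ points. Symmetrization and Hoeffding's inequality therefore give a uniform deviation $C\log n\sqrt{K\log n/n}$, with an arbitrarily small fixed power of $1/n$ as the failure probability. Take a union bound over entries and layers.

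The norm bound in (G5) follows from (G2). The residual bound follows because $v$ is independent of the initial features.

For the angles, condition on two inputs to a layer with angle $\psi$, and rescale them to unit norm. Their outputs $x,x'$ satisfy
$$\tfrac12\mathbb E\|x-x'\|^2=F(\psi):=\int_0^\psi(1-s/\pi)\sin s\,ds\asymp\psi^2.$$
Bernstein's inequality gives $\|x-x'\|^2=2F(\psi)(1+O(\kappa))$ and $\|x\|^2-\|x'\|^2=O(\kappa\psi)$. Hence the next angle $\psi'$ satisfies $1-\cos\psi'=F(\psi)(1+O(\kappa))$.

The quantity $1-F(\psi)/(1-\cos\psi)$ lies between $c\psi$ and $\min(C\psi,1/2)$. Thus $F(\psi)^{-1/2}-(1-\cos\psi)^{-1/2}\in[c,C]$. Since $L\kappa$ is small, iteration gives $\psi_\ell^{-1}\asymp\psi_0^{-1}+\ell$. ∎

We repeatedly use two consequences of (G1). First, $\|Zw\|_\infty+\|Vw\|_\infty\lesssim\|w\|/\sqrt n$. Second, restricting $Z$ or $V$ to at most $\mu n$ rows gives a matrix of norm $\widetilde O(\sqrt\mu)$. We also use $L^{3/2}\kappa\lesssim\omega$.

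## Appendix B. Proofs for Weight Reuse and Initialization

### B.1 Proof of Proposition 4.1

By (1), multiplication by a trained matrix consists of one multiplication by the initial matrix and operations on known vectors. Reveal the products with the initial matrices in order.

Fix one matrix $W$, and let $\mathcal X,\mathcal G$ be the spans queried so far. We maintain that $W-P_{\mathcal G}^\perp WP_{\mathcal X}^\perp$ is known, and that the remainder is conditionally a projected Gaussian matrix, independently across layers.

For a new unit forward direction $\hat x_j\perp\mathcal X$, the remainder splits into $(P_{\mathcal G}^\perp W\hat x_j)\hat x_j^\top$ and an independent remainder of the same form. Add an independent Gaussian component in $\mathcal G$ to $P_{\mathcal G}^\perp W\hat x_j$. This gives a vector $z_j\sim\mathcal N(0,2I/n)$, independent of the past, with $P_{\mathcal G}^\perp z_j=P_{\mathcal G}^\perp W\hat x_j$. Backward directions $\hat g_k$ give vectors $v_k$ in the same way. Use independent Gaussians for unused columns.

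The known part at the end is
$$\sum_j(P_{\mathcal G\text{ before }j}^\perp z_j)\hat x_j^\top+\sum_k\hat g_k(P_{\mathcal X\text{ before }k}^\perp v_k)^\top.$$
This is (4), with $E_{kj}=-\langle\hat g_k,z_j\rangle$ if $k$ precedes $j$, and $E_{kj}=-\langle v_k,\hat x_j\rangle$ otherwise. If $x$ is spanned by forward directions preceding $k$, the $k$-th coordinate of $V^\top x+EX^\top x$ vanishes. ∎

### B.2 Proof of Proposition 4.2

Let $A=\max\|a_\ell\|$ and $M=\max\|\beta_\ell\|$. By (4),
$$\beta_{\ell+1}=G_{\ell+1}\big(V_\ell^\top D_\ell\beta_\ell+V_\ell^\top D_\ell Z_\ell a_\ell+V_\ell^\top\rho_\ell+E_{\ell+1}a_{\ell+1}\big)+d_{\ell+1}.\tag{9}$$
The map $V_\ell^\top D_\ell$ has norm at most $1+\kappa$ and annihilates the orthogonal complement of $\operatorname{range}D_\ell V_\ell$. Therefore
$$\|\beta_{\ell+1}\|\le(1+\kappa)\sqrt{\|\beta_\ell\|^2-\gamma_\ell^2}+\iota_\ell,\qquad \iota_\ell=2\kappa A+\|V_\ell^\top\rho_\ell\|+\|d_{\ell+1}\|.$$
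Dropping $\gamma_\ell$ and iterating gives $M\le C(\mathsf I+m\kappa A)$. Squaring instead and summing gives
$$\sum_{\ell\le m}\gamma_\ell^2\le C\Big(M^2+M\sum_\ell\iota_\ell+\sum_\ell\iota_\ell^2\Big)\le C(\mathsf I+m\kappa A)^2.$$

Next, $\|a_{\ell+1}\|=\|D_\ell Z_\ell a_\ell+D_\ell\beta_\ell+\rho_\ell\|$. By (G2), $|\langle D_\ell Z_\ell a_\ell,\beta_\ell\rangle|\le CA(\kappa M+\gamma_\ell)$. Expanding the square yields
$$\|a_{\ell+1}\|^2\le(1+\kappa)\|a_\ell\|^2+CA\big(\kappa M+\gamma_\ell+\|Z_\ell^\top D_\ell\rho_\ell\|\big)+2M^2+2\|\rho_\ell\|^2.$$
Summing, with Cauchy–Schwarz for $\sum\gamma_\ell$, gives $A\le C(\mathsf J+\sqrt m\,\mathsf I+m^{3/2}\kappa A)$. The last term can be absorbed on the left. Substituting the resulting bound on $A$ proves the second assertion. Both (4) and the estimates used here are symmetric under the stated exchange. ∎

### B.3 Proof of Proposition 4.3 and Corollary 4.4

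Apply the backward form of Proposition 4.2 with masks $D_\ell(u_\ell)$, forcing $(W_{\ell+1}^t-W_{\ell+1})^\top g_{\ell+1}$, and
$$\rho_\ell=g_\ell-D_\ell(u_\ell)b_\ell.$$
Decomposing $\tilde\beta_\ell=b_\ell-V_\ell\tilde a_\ell$ orthogonally along $\operatorname{range}D_\ell(u_\ell)Z_\ell$ defines (6).

We show by downward induction that $\|\tilde a_\ell\|\le C$ and
$$\|\tilde\beta_\ell\|+\Big(\sum_{k\ge\ell}\|\zeta_k\|^2\Big)^{1/2}\le\omega^{1/3}L^{-1/2}.$$
At layer $L$, the left side is zero. At layers already treated, $\rho_k$ is supported on $\chi_kn$ coordinates, so
$$\|\rho_k\|\lesssim\sqrt{\chi_k}+\|\zeta_k\|,\qquad \|Z_k^\top\rho_k\|+\|V_k^\top D_k\rho_k\|\lesssim\chi_k+\|\zeta_k\|^2.$$
The forcing terms have total norm $\widetilde O(\omega^{1/2}L^{-3/2})$. Hence $\mathsf I\lesssim\omega^{2/5}L^{-1/2}$ and $\mathsf J\le2$. Proposition 4.2 closes the induction, because $2/5>1/3$.

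Now expand $\langle g_\ell^j,g_\ell^k\rangle$ using (6), (G2) and the sparse bounds above. This gives
$$\langle g_\ell^j,g_\ell^k\rangle=\Big(1-\frac{\angle(u_\ell^j,u_\ell^k)}\pi\Big)\langle\tilde a_\ell^j,\tilde a_\ell^k\rangle+\widetilde O\Big(\kappa+\sum_{j'\in\{j,k\}}\big(\|\tilde w_\ell^{j'}\|^2+\|\zeta_\ell^{j'}\|+\chi_\ell^{j'}\big)\Big).$$
The inner product on the right equals $\langle g_{\ell+1}^j,g_{\ell+1}^k\rangle$, or 1 when $\ell=L$. The errors sum to $\widetilde O(\omega^{1/3})$, which proves (7).

For the corollary, Lemma A.1 and (G5) show that each matrix factor in (7) with $m>L/2$ has least eigenvalue at least $c\nu/(L\sqrt{\log 2N})$. All factors are positive semidefinite with unit diagonal. For such matrices, $H\succeq aI$ and $H'\succeq a'I$ imply $H\odot H'\succeq(1-(1-a)(1-a'))I$. This proves the Gram bound. Schur's product theorem, applied to each summand of $\Theta$, gives the lower bound on $\Theta$ after decreasing the constant in $\lambda$. The upper bound follows from the trace. ∎

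### B.4 Proof of Proposition 4.5

Assume $\|\xi\|=1$. Proposition 4.2 gives $\|a_\ell\|\lesssim\theta_\ell$ and $\|\beta_\ell\|\lesssim\ell\delta$.

Put $\psi_\ell^j=\angle(u_\ell^{0,i},u_\ell^{0,j})$ and $k_\ell^j=\langle x_{\ell-1}^{0,i},x_{\ell-1}^{0,j}\rangle$. Define
$$\tau_1^j=k_1^j,\qquad \tau_{\ell+1}^j=(1-\psi_\ell^j/\pi)\tau_\ell^j+k_{\ell+1}^j.$$
We have $k_\ell^j\ge0$ for $\ell\ge2$. By (G5), $\psi_\ell^j\le C/\ell$, and $k_\ell^j\ge1/2$ for large $\ell$. Thus $c\ell\le\tau_\ell^j\le C\ell$ for $\ell\ge C$.

By (6) and (G2),
$$G_{\ell+1}V_\ell^\top D_\ell g_\ell^{0,j}=(1-\psi_\ell^j/\pi)g_{\ell+1}^{0,j}+\widetilde O(\kappa+\|\zeta_\ell^{0,j}\|).$$
Insert this into (9). Errors grow by a factor of at most $1+\kappa$ per layer, so
$$\beta_\ell=\delta\sum_j\xi_j\tau_\ell^jg_\ell^{0,j}+\widetilde O(\omega^{1/3}\ell\delta).$$
Corollary 4.4 gives $\|\beta_\ell\|\gtrsim\ell\delta$ for $C\le\ell\le L/2$. Since $\|d_\ell\|\lesssim\delta$ and $\kappa\theta_\ell\lesssim\omega\ell\delta$, equation (9) implies
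$$\|V_\ell^\top q_\ell\|\gtrsim\ell\delta\qquad(P^C\le\ell\le L/2-1).$$

Write $q_\ell=D_\ell Z_\ell\Pi a_\ell+o_\ell$. Proposition 4.1 gives $\beta_\ell\in\mathcal G_\ell^0$, so $o_\ell\in\mathcal U_\ell$. The last display, (G2), and the first part of (G4) show that $\operatorname{dist}(o_\ell,\mathcal X_\ell^0)\gtrsim\ell\delta$ in the same range of layers. The second part of (G4) gives, at every layer,
$$\|\Pi a_{\ell+1}\|^2=\operatorname{dist}(q_\ell,\mathcal X_\ell^0)^2\ge(1-C\kappa)\big(\|\Pi a_\ell\|^2+\operatorname{dist}(o_\ell,\mathcal X_\ell^0)^2\big).$$
For $\ell\ge\ell_0$, the layers between $\ell/4$ and $\ell/2-1$ contribute $\gtrsim\ell^3\delta^2$. ∎

## Appendix C. Convergence at Cubic Width

### C.1 Induction Hypotheses

Write $R_s=\|r^s\|$. If $R_s=0$, training has stopped, so assume otherwise. For a step $s$ and an input $i$, the differences
$$p_\ell=h_\ell^{s+1,i}-h_\ell^{s,i},\qquad q_\ell=x_\ell^{s+1,i}-x_\ell^{s,i}$$
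satisfy (5) with the initial masks $D_\ell=D_\ell(u_\ell^{0,i})$, with $a_1=0$, and with
$$d_\ell=(W_\ell^{s+1}-W_\ell^s)x_{\ell-1}^{s,i}+(W_\ell^{s+1}-W_\ell)q_{\ell-1}.\tag{10}$$
Here $a_\ell=u_\ell^{s+1,i}-u_\ell^{s,i}$. By Proposition 4.1, $\beta_\ell$ is spanned by the backward vectors at times at most $s$.

Fix a large absolute constant $Q$. The hypothesis at time $t$ is that all passes at times at most $t$ are regular, and that every step $s<t$ satisfies, for all inputs and layers,
$$\|a_\ell\|\le Q^2R_s\theta_\ell,\qquad \|\beta_\ell\|+\Big(\sum_{k\le\ell}\gamma_k^2\Big)^{1/2}\le QR_s\ell\delta,\tag{H1}$$
$$\|a_\ell-a_\ell^{\rm lin}(-\eta r^s)\|\le(\omega^{1/8}+Q^2\ell^{-1/2})R_s\theta_\ell,\tag{H2}$$
$$\|r^{s+1}-(I-\eta\Theta)r^s\|\le\omega^{1/8}R_s.\tag{H3}$$
This holds at $t=0$. Assume it at some $t<T$.

By (H3), $R_{s+1}\le(1-\eta\lambda/2)R_s$, so $R_s\lesssim1$. By (H1), $\|u_\ell^{s,i}-u_\ell^{0,i}\|\lesssim\theta_\ell$. Proceeding successively in $s\le t$, equations (1) and (7) give
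$$\|g_\ell^{s,i}\|=1+\widetilde O(\omega^{1/3}),\qquad \|g_\ell^{s,i}-g_\ell^{0,i}\|\le\omega^{1/7},\qquad \|W_\ell^{s+1}-W_\ell\|\lesssim\delta.\tag{11}$$
Indeed, $\sum_\ell\theta_\ell\le\omega$ controls the angles in (7), and $\delta=\omega L^{-5/2}$ verifies the weight condition of Proposition 4.3 at the next time.

### C.2 Separation of the Iterates

**Lemma C.1.** *There is $\ell_1\lesssim1$ such that, for $s\le t$ and $\ell\ge\ell_1$, the vectors $u_\ell^{s',i}$ with $s'\le s$ have pairwise angles $\gtrsim R_s\theta_\ell$.*

*Proof.* For different inputs, use (G5) and $\theta_\ell\le\omega/\ell$.

For one input at times $s'<s''\le s$, put $\xi=-\eta\sum_{k=s'}^{s''-1}r^k$. Summing (H3) gives
$$r^{s''}-r^{s'}=\Theta\xi+\widetilde O(\omega^{1/8}R_{s'}).$$
The left side has norm at least $\eta\lambda R_{s'}/2$, so $\|\xi\|\gtrsim R_{s'}$. Summing (H2) and applying Proposition 4.5 gives
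$$\|\Pi(u_\ell^{s'',i}-u_\ell^{s',i})\|\gtrsim R_{s'}\theta_\ell$$
for $\ell\ge\ell_1$. The two vectors have norms near 1, differing by $\widetilde O(R_{s'}\theta_\ell)$, and their images under $\Pi$ have norm $\widetilde O(\theta_\ell)$. Normalizing them therefore preserves this lower bound, up to an error $\widetilde O(R_{s'}\theta_\ell^2)$. Finally, $R_{s'}\ge R_s$. ∎

### C.3 Counting Switched Units

Take maxima over all inputs and all steps $s\le t$, including the new step, and define
$$M_\ell=\max\frac{\|\beta_\ell\|}{R_s},\qquad \Gamma_\ell=\max\frac{\gamma_\ell}{R_s},\qquad \widetilde\Gamma_\ell=\max\|\zeta_\ell^{s,i}\|,$$
$$e_\ell=M_\ell+\frac{\Gamma_\ell}{\sqrt{\theta_\ell}}+\widetilde\Gamma_\ell^2+\kappa.$$

**Lemma C.2.** *Suppose the new step satisfies (H1) through layer $\ell$. Let $h$ be a convex combination of $h_\ell^{0,i},\dots,h_\ell^{t+1,i}$, and let $u$ be the same combination of the vectors $u_\ell^{s,i}$. Then $\mathbf 1[h>0]$ and $D_\ell(u)$ differ in $\widetilde O(ne_\ell)$ coordinates. Moreover,*
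$$\sum_{k\le\ell}e_k\lesssim\omega^{1/2}L^{-1/2}.\tag{12}$$

*Proof.* Suppress the layer index, and note that $\|u\|\ge1/2$.

*Step 1: a counting bound.* Suppose $h-Zu=y+y'$ with $\|y\|_\infty\le\tau/\sqrt n$. At a coordinate where the masks differ, either $|Zu|\le2\tau/\sqrt n$ or $|y'|>\tau/\sqrt n$. By (G3), the fraction of such coordinates is at most
$$C\tau+\kappa+\|y'\|^2/\tau^2.\tag{13}$$
Each step has $\beta=DVw+y'$, with $\|w\|\lesssim M$ and $\|y'\|\le R_s\Gamma$. The vector $h-Zu$ is a combination of these vectors $\beta$ with coefficients in $[0,1]$. Hence (13) first gives the preliminary bound
$$\chi\lesssim M+\Gamma^{2/3}+\kappa.\tag{14}$$
To obtain the stated bound, it suffices to decompose the vector $\beta$ of each step into two parts, one with sup norm $\widetilde O(e/\sqrt n)$ and one with Euclidean norm $\widetilde O(e^{3/2})$.

Fix a step $s$, write $R=R_s$, and let $C_1$ be a large absolute constant. If $R^2\theta\le P^{C_1}e$, then $R\Gamma\le Re\sqrt\theta\lesssim e^{3/2}$, so the decomposition above already works. Assume henceforth that
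$$e<P^{-C_1}R^2\theta.\tag{15}$$
Since $e\ge\delta$ and $R\lesssim1$, this forces $\ell\ge\max(\ell_1,2)$ when $C_1$ is large.

*Step 2: independence of the masks.* Let $j$ range over the training passes at times at most $s$. Their features are nonnegative, so their angles are at most $\pi/2$. Lemmas C.1 and A.1, together with (G2) and (15), give a number $\sigma$ with $\sigma^2\gtrsim R\theta$ such that
$$\Big\|\sum_jD(u^j)Vw_j\Big\|^2\ge\sigma^2\sum_j\|w_j\|^2\tag{16}$$
for all vectors $w_j$. Hidden exponents in this step are independent of $C_1$.

By (6),
$$g^j=D(u^j)(V\tilde a^j+Z\tilde w^j)+\mathrm{err}_j,\qquad \|\mathrm{err}_j\|\lesssim\sqrt{\chi^j}+\widetilde\Gamma.$$
Using $\Gamma\le e\sqrt\theta$, (14), (15) and $R\lesssim1$, we obtain
$$\chi^j+\widetilde\Gamma^2+\kappa\lesssim P^{-2C_1/3}R\theta.$$
Thus $\epsilon:=\max_j\|\mathrm{err}_j\|+\kappa/\sigma\lesssim P^{-C_1/3}\sigma$.

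*Step 3: the coefficients of $\beta$.* Write $\beta=\sum_jc_jg^j=DVw+y'$, where $D=D(u^{0,i})$. Set $w_j=c_j\tilde a^j$, except that we subtract $w$ for $j=(0,i)$. Put
$$o=\sum_jD(u^j)Vw_j,\qquad H^2=\sum_j\|w_j\|^2.$$
Since $\|\tilde a^j\|\ge1/2$, we have $\sum_j|c_j|\lesssim H+M$. Also,
$$o=y'-\sum_jc_j\big(D(u^j)Z\tilde w^j+\mathrm{err}_j\big).$$
Take the inner product with $o$. By (G2),
$$\|o\|^2\lesssim\|o\|\big(R\Gamma+(H+M)\max_j\|\mathrm{err}_j\|\big)+\kappa H(H+M).$$
By (16), $\|o\|\ge\sigma H$, and therefore $\sigma H\lesssim R\Gamma+\epsilon(H+M)$. For large $C_1$, the term $\epsilon H$ can be absorbed. We conclude that
$$\sum_j|c_j|\lesssim\Gamma/\sqrt\theta+M\le e.$$
By (6), each $g^j$ is the sum of a vector of sup norm $\widetilde O(n^{-1/2})$ and a vector of norm at most $\widetilde\Gamma\le\sqrt e$. This gives the required decomposition of $\beta$.

*Step 4: summation.* Hypothesis (H1) gives $\sum_{k\le m}\Gamma_k^2\lesssim m^2\delta^2$ for $m\le\ell$. Cauchy–Schwarz on dyadic blocks yields
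$$\sum_{k\le\ell}\Gamma_k\theta_k^{-1/2}\lesssim L^{3/4}\delta^{1/2}=\omega^{1/2}L^{-1/2}.$$
The other terms of $e_k$ sum to $\widetilde O(L^2\delta+\omega^{2/3}/L+L\kappa)$. This proves (12). ∎

### C.4 Proof of Theorem 5.1

We verify the hypotheses for the new step, writing $R=R_t$.

**Forward bounds.** We prove (H1) by induction on the layer, simultaneously for all inputs. At the first layer, $a_1=0$ and $\|\beta_1\|\le R\delta$. Suppose (H1) holds through layer $\ell$.

Since $\|q_k\|\le\|p_k\|\lesssim R\theta_k$, equations (1), (10) and (11) give $\|d_k\|\le R\delta$ for $k\le\ell+1$. They also show that $d_k$ differs by $\widetilde O(\omega^{1/7}R\delta)$ from the forcing in (3) with $\xi=-\eta r^t$.

For $k\le\ell$, the nonlinear remainder is
$$\rho_k=(\bar D_k-D_k)p_k,\qquad \bar D_k=\int_0^1\operatorname{diag}\mathbf 1[h_k^{t,i}+\tau p_k>0]\,d\tau.$$
The matrix $\bar D_k-D_k$ vanishes wherever both endpoint masks agree with the initial mask. By Lemma C.2 and (G3), its support has $\widetilde O(n\mu_k)$ coordinates, where
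$$\mu_k=\theta_k+e_k,\qquad \sum_{k\le\ell}\mu_k\lesssim\omega^{1/2}.$$
Applying Lemma C.2 at each $\tau$, followed by (G1) and (G2), also gives $\|V_k^\top(\bar D_k-D_k)Z_k\|\lesssim e_k$.

Split $p_k$ into $Z_ka_k$, the component of $\beta_k$ in $\operatorname{range}D_kV_k$, and a vector of norm $\gamma_k$. We obtain
$$\begin{aligned}\|\rho_k\|&\le\widetilde O(\sqrt{\mu_k}\,R\theta_k)+\gamma_k,\\ \|Z_k^\top D_k\rho_k\|&\lesssim\mu_kR\theta_k+\sqrt{\mu_k}\,\gamma_k,\\ \|V_k^\top\rho_k\|&\lesssim e_kR\theta_k+\mu_kRk\delta+\sqrt{\mu_k}\,\gamma_k.\end{aligned}$$
Summing over $k\le\ell$, using (12) and $\theta_\ell/\sqrt L\le\ell\delta$, gives
$$\begin{gathered}\sum\|V_k^\top\rho_k\|\lesssim\omega^{1/4}R\ell\delta,\qquad \sum\|Z_k^\top D_k\rho_k\|\lesssim\omega^{1/4}R\theta_\ell,\\ \Big(\sum\|\rho_k\|^2\Big)^{1/2}\le\widetilde O(\omega^{1/4}R\theta_\ell)+QR\ell\delta.\end{gathered}\tag{17}$$
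Apply Proposition 4.2 with $m=\ell+1$. We have $\mathsf I\le2Rm\delta$ and $\mathsf J\le(Q+1)R\theta_m$. Its two bounds are at most $C(Q+3)R\theta_m$ and $3CRm\delta$, which proves (H1) for large $Q$.

**Comparison with the linear response.** Subtract (3), with $\xi=-\eta r^t$, from the recursion for the step. The difference has the same remainders $\rho_k$, and its value of $\mathsf I$ is $\widetilde O(\omega^{1/7}Rm\delta)$. Proposition 4.2 and (17) give (H2).

**The output.** Pairing the recursion with the initial backward pass gives the exact identity
$$r_i^{t+1}-r_i^t=\sqrt n\sum_{\ell=1}^L\big(\langle g_\ell^{0,i},d_\ell\rangle+\langle b_\ell^{0,i},\rho_\ell\rangle\big).$$
The terms involving $d_\ell$ contribute $-\eta(\Theta r^t)_i+\widetilde O(\omega^{1/7}R)$. By (6) and (17),
$$\sum_\ell|\langle b_\ell^{0,i},\rho_\ell\rangle|\lesssim\omega^{1/4}RL\delta+\omega^{1/3}L^{-1/2}R\theta_L\lesssim\omega^{1/4}R/\sqrt n.$$
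This proves (H3).

**Completion.** Lemma C.2 shows that the passes at time $t+1$ are regular, since $1/2>2/5$. The induction is complete. No hidden exponent grows with $t$, because each step uses only the explicit hypotheses of Section C.1.

Equation (8) is (H3). The gradient estimate follows from (11) and $\|x_{\ell-1}^{t,i}-x_{\ell-1}^{0,i}\|\lesssim\theta_\ell$. Corollary 4.4 and the choice of $T$ give the convergence statement. ∎

## Appendix D. Failure Below Cubic Width

We prove Theorem 5.2. Here $\kappa=(\log n)^C/\sqrt n$ for a large constant $C$, so $L\kappa\to0$ and $\kappa^2=o(\delta)$. All estimates hold outside an event of probability $o(1)$. The initial residual is tight, so we may restrict to $|r^0|\le R$ for an arbitrary fixed $R$. Constants may depend on $R$ and $\eta$, and primes mark the updated network.

**Representation.** The conditioning in Appendix B.1 gives independent vectors $z_\ell,v_\ell,z_\ell'\sim\mathcal N(0,2I/n)$ for the three passes. Put $\hat x_\ell=x_\ell/\|x_\ell\|$, $D_\ell=\operatorname{diag}\mathbf 1[z_\ell>0]$, and $\|g_{L+1}\|=1$. Homogeneity gives $\langle b_\ell,x_\ell\rangle=f/\sqrt n$, so
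$$h_\ell=\|x_{\ell-1}\|z_\ell,\qquad b_\ell=\|g_{\ell+1}\|v_\ell+O(\kappa)\hat x_\ell.$$
Concentration at each layer shows that $\|x_\ell\|$ and $\|g_\ell\|$ are $1+O(L\kappa)$. Hence $\Theta\to1$.

Write $x_\ell'=\mu_\ell x_\ell+x_\ell^\perp$ with $x_\ell^\perp\perp x_\ell$, and put $\sigma_\ell=\|x_{\ell-1}^\perp\|$. Conditioning on the first two passes gives
$$h_\ell'=\mu_{\ell-1}h_\ell+p_\ell,\qquad p_\ell=\sigma_\ell P_{g_\ell}^\perp z_\ell'+\beta_\ell\frac{g_\ell}{\|g_\ell\|^2}.$$
In this appendix $\beta_\ell$ is a scalar. While $\mu_{\ell-1}$ is bounded, it satisfies
$$\beta_\ell=\langle b_{\ell-1},x_{\ell-1}^\perp\rangle+O(\delta).$$
The initial values are $\mu_0=1$, $\sigma_1=0$ and $\beta_1=O(\delta)$. Set $\beta_{L+1}=\langle v,x_L^\perp\rangle$, so that
$$f'=\mu_Lf+\sqrt n\,\beta_{L+1}.\tag{18}$$

**One-layer estimates.** Suppress the layer index. For $A\in[1/2,2]$ and $\vartheta=(\sigma^2+B^2)^{1/2}\le1$, define
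$$\bar p=\sigma z'+BDv,\qquad \bar q=\phi(Az+\bar p)-\phi(Az),\qquad \bar\rho=\bar q-D\bar p.$$
Uniformly over these parameters and all layers, and up to additive errors $n^{-5}$,
$$\begin{gathered}(1-C\vartheta-\kappa)\vartheta^2\le\|\bar q\|^2\le(1+\kappa)\vartheta^2,\\ |\langle\phi(z),\bar q\rangle|+|\langle\phi(z),\bar\rho\rangle|\le C\vartheta^3+\kappa\vartheta,\\ \langle v,\bar\rho\rangle=-\frac B\pi\arctan\frac\vartheta A+O(\kappa\vartheta^{3/2}+\kappa^2).\end{gathered}\tag{19}$$

We first check the expectations. On initially active coordinates, $\bar p$ is an independent Gaussian of scale $\vartheta$. Keeping only coordinates that remain active gives the lower bound in the first line.

For the upper bound, increase the scale on inactive coordinates from $|\sigma|$ to $\vartheta$. Then use symmetry and the inequality
$$(\phi(a)-\phi(b))^2+(\phi(-a)-\phi(-b))^2\le(a-b)^2.$$
The second line follows by integrating over $0<Az<|\bar p|$, since the linear term is centered. For the third line, Gaussian integration by parts in $v$ gives $-2B$ times the probability that a coordinate switches from active to inactive. That probability is $\arctan(\vartheta/A)/(2\pi)$.

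Bernstein's inequality gives the deviations. In the third line, after Gaussian truncation, each summand is $O(\vartheta\log n/n)$ and is nonzero with probability $O(\vartheta\sqrt{\log n})$. All three quantities are Lipschitz in the parameters, so a grid of mesh $n^{-10}$ makes the estimates uniform.

**Scalar recursions.** The actual perturbation satisfies $p_\ell=\bar p+O(\kappa|B|)\hat x_\ell$, with
$$A=\mu_{\ell-1}\|x_{\ell-1}\|,\qquad \sigma=\sigma_\ell,\qquad B=(1+o(1))\beta_\ell+O(\kappa\sigma_\ell).$$
Let $\vartheta_\ell$ be the corresponding value of $\vartheta$. We maintain by induction the bounds
$$|\beta_\ell|\le C/\sqrt n,\qquad \sigma_\ell^2\le CL/n,\qquad |\mu_{\ell-1}-1|\le1/4.\tag{20}$$
They imply $\vartheta_\ell\le n^{-1/4}$ for large $n$.

Put $q=x_\ell'-\mu_{\ell-1}x_\ell=D_\ell p_\ell+\rho$. Then $x_\ell^\perp=P_{x_\ell}^\perp q$, and $\langle b_\ell,D_\ell p_\ell\rangle=\beta_\ell$ exactly. Consequently,
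$$\langle b_\ell,x_\ell^\perp\rangle=\beta_\ell+\langle b_\ell,\rho\rangle-\langle b_\ell,\hat x_\ell\rangle\langle\hat x_\ell,q\rangle.$$
Replacing $p_\ell$ by $\bar p$ changes $q$ and $\rho$ by $O(\kappa|B|)$ in norm. Thus (19) gives
$$|\beta_{\ell+1}|\le(1-c\vartheta_\ell)|\beta_\ell|+C\kappa\vartheta_\ell^{3/2}+C\delta,\tag{21}$$
$$(1-C\vartheta_\ell-C\kappa)\big(\sigma_\ell^2+\tfrac12\beta_\ell^2\big)-n^{-4}\le\sigma_{\ell+1}^2\le(1+C\kappa)\sigma_\ell^2+2\beta_\ell^2+n^{-4},\tag{22}$$
$$|\mu_\ell-\mu_{\ell-1}|\le C(\vartheta_\ell^3+\kappa\vartheta_\ell)+n^{-4}.\tag{23}$$

We have $C\kappa\vartheta_\ell^{3/2}\le c\vartheta_\ell\epsilon_n/\sqrt n$ for a deterministic sequence $\epsilon_n\to0$. Put $S_\ell=(\sqrt n|\beta_\ell|-\epsilon_n)_+$. Then (21) becomes
$$S_{\ell+1}\le(1-c\vartheta_\ell)S_\ell+C/L.\tag{24}$$
In particular, $S_\ell\le C$. Equation (22) then bounds $\sigma_\ell^2$ by $CL/n$, and (23) gives $\mu_\ell=1+o(1)$. This closes the induction (20).

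**Loss of alignment.** Fix $\epsilon>0$ and suppose $S_{L+1}\ge\epsilon$. By (24), $S_\ell\ge\epsilon/2$ on the last $m=\lfloor c_\epsilon L\rfloor$ layers. Summing (24) over these layers gives
$$\sum\vartheta_\ell\le C_\epsilon.$$
The product of the contraction factors in (22) is therefore bounded below on this interval. Since $\beta_\ell^2\ge\epsilon^2/(4n)$ there, after $k\ge1$ of these layers we have $\sigma^2\ge c_\epsilon k/n$. It follows that
$$\sum\vartheta_\ell\ge\sum\sigma_\ell\ge c_\epsilon\frac{L^{3/2}}{\sqrt n}\longrightarrow\infty,$$
a contradiction.

Hence $\sqrt n\,\beta_{L+1}\to0$, and (18) gives $f'-f\to0$ on the event $|r^0|\le R$. Letting $R\to\infty$ completes the proof. ∎
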